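\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,array,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Len}{\mathcal L}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\tr}{tr}

\title{Near-optimal Paths for Bellman's Lost-in-a-forest Problem in Polyhedra, $L_p$ Balls and Unconditional Bodies of Every Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove a Gaussian lower bound for the shortest escape path from any convex forest in $\R^n$, with any set of possible starting points. We also give one $n$-parameter family of closed trigonometric curves that attains this bound up to an absolute multiple of the Gaussian average constant of the forest. The resulting paths are optimal within $O(\sqrt{\log 2m})$ for every polyhedron with $m$ facets, independently of the dimension. If the center is a possible starting point, they are optimal within $O(\sqrt p)$ for the unit ball of every subspace of $L_p$, and within $O(\sqrt{\log n})$ for every unconditional body. For a polyhedron with a known start, or a centrally symmetric one with an unknown start, such a path is found in polynomial time. Under a standard complexity assumption, a power of $\log m$ cannot be avoided. The main tool is a theorem that rotates a rectifiable curve into any symmetric convex set of large measure for an associated Gaussian. We also solve the problem exactly for circular cylinders in every dimension $n\ge3$ whose height is at least $0.28$ times their diameter.
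\end{abstract}

\noindent\textbf{Classification}

Metric Geometry (math.MG); Optimization and Control (math.OC)

Computational Geometry (cs.CG)

52A40 (Inequalities and Extremum Problems); 52A23 (Asymptotic Theory of Convex Bodies)

\tableofcontents

\section{Introduction}

In Bellman's problem \cite{Bellman,FW}, a hiker has a map of a forest but does not know where she stands or which way she faces. She wants the shortest path that is certain to reach the boundary. Exact answers are rare. In the plane they include the strip \cite{Zalgaller,AP}, certain fat regions \cite{FW} and the golden gnomon \cite{TD}.

Deng \cite{Deng24,Deng26} approaches a general forest by sampling positions and orientations. This gives a traveling salesman problem with neighborhoods, and \cite{Deng26} proves that the sampled optima converge in the plane. Computability is also studied by Canel \cite{Canel}. Section 7 of \cite{Deng26} proposes the same method in three and more dimensions. However, a grid on the rotation group of $\R^n$ has size exponential in $n^2$, and convergence does not describe the length or shape of a good path.

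The explicit higher-dimensional results known to us concern particular forests. Boxes are studied in \cite{SW}, and the slab in $\R^3$ in \cite{Ghomi,BCWL}. For a half-space at unit distance, Ghomi and Wenk \cite{GW} solved the closed variation with a free starting point in $\R^3$. In their appendix, Nazarov proves that the length in $\R^n$ has order $n^{3/2}$, matching the construction in \cite{AHKS}; see also \cite{Kozdoba}. Nazarov's theorem is the closest predecessor of this paper.

Our contribution is a description of the escape length, and of near-optimal paths, for whole classes of forests in every dimension.
\begin{itemize}
\item Theorem \ref{main} bounds the escape length of every convex forest from both sides. The gap is a geometric constant of the forest, which is bounded or logarithmic for the first three classes of Table \ref{tab}. Its lower bound comes from a rotation theorem for curves, Theorem \ref{rotation}, which holds for every seminorm with an absolute constant.
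\item Theorem \ref{poly} gives a polynomial-time $O(\sqrt{\log 2m})$-approximation for polyhedra with $m$ facets, if the start is known or the polyhedron is centrally symmetric. Theorem \ref{hard} gives a conditional hardness factor $(\log m)^\delta$.
\item Theorem \ref{lp} evaluates the escape length, up to an absolute factor, for all weighted $\ell_p$ balls with $1\le p<2$. Theorem \ref{cyl} gives exact values for circular cylinders that are not too flat.
\end{itemize}

Two ideas in the proof are taken from earlier work on curves. Removing a direction in which the curve oscillates is due to Wienholtz; see \cite[Section 8]{Sullivan} and \cite{Ghomi}. Combining dyadic subdivision with \v Sid\'ak's inequality is Nazarov's way of finding one good direction. Here we construct an entire rotation, which must satisfy all constraints of a convex body at all scales of the curve.

\section{General formulation connecting escape paths and Gaussian averages}

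Throughout, $n\ge2$, $|\cdot|$ is the Euclidean norm, and $g$ is a standard Gaussian vector. The letters $c,C$ denote positive absolute constants that may change from line to line, and $A\asymp B$ means $cB\le A\le CB$. A \emph{path} is a Lipschitz curve $\gamma$ starting at $0$. Its length is $\Len(\gamma)$.

\begin{definition}[Escape length]
A forest is a nonempty open convex set $\Omega\subsetneq\R^n$. Let $R\subseteq\Omega$ be a nonempty set of starting points. A path $\gamma$ \emph{escapes} if $s+U\gamma\not\subset\Omega$ for every $s\in R$ and $U\in SO(n)$. The infimum of the lengths of escaping paths is $L^\star(\Omega,R)$.
\end{definition}

Bellman's problem is $R=\Omega$. Weak Forms I and II of \cite{Deng26} correspond to a single point and a finite set. For $s\in\Omega$, define the seminorm
\[
\|x\|_s=\inf\{\lambda>0:\ s+x/\lambda\in\Omega\text{ and }s-x/\lambda\in\Omega\}.
\]
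Thus $\|x\|_s<1$ exactly when both points $s\pm x$ lie in $\Omega$.

\begin{definition}[Gaussian value]
Let $D_\sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_n)$ and
\begin{gather*}
\mathcal S=\Big\{\sigma:\ \sigma_1\ge\dots\ge\sigma_n>0,\ \sum_k k^2\sigma_k^2\le1\Big\},\\
W(\Omega,R)=\sup_{\sigma\in\mathcal S}\ \inf_{s\in R,\ V\in SO(n)}\E\|VD_\sigma g\|_s .
\end{gather*}
\end{definition}

\begin{definition}[Gaussian average constant]
For a seminorm $\|\cdot\|$, let $\kappa(\|\cdot\|)$ be the least $\kappa$ such that $\E\|G\|\le\kappa\sup\|X\|$ whenever $G$ is a centered Gaussian vector, $X$ is a bounded random vector, and
\begin{equation}\label{dom}
(\E\ip yG^2)^{1/2}\le\E|\ip yX|\qquad\text{for all }y.
\end{equation}
Put $\kappa(\Omega,R)=\sup_{s\in R}\kappa(\|\cdot\|_s)$.
\end{definition}

This is a form of the constant studied by Casazza and Nielsen \cite{CN}.

\begin{theorem}[General bounds and escape paths]\label{main}
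There is a fixed sequence of sine polynomials $\varphi_1,\varphi_2,\dots$, with $\deg\varphi_k<4k$, such that the following holds. For every dimension $n$, forest $\Omega$ and starting set $R$,
\[
\frac{c}{W(\Omega,R)}\ \le\ L^\star(\Omega,R)\ \le\ \frac{C\,\kappa(\Omega,R)}{W(\Omega,R)},
\]
where $1/0=\infty$. If $W(\Omega,R)>0$, the upper bound is achieved by a dilate of one of the closed curves
\[
\Gamma_\sigma(t)=(\sigma_1\varphi_1(t),\dots,\sigma_n\varphi_n(t)),\qquad 0\le t\le2\pi,\quad\sigma\in\mathcal S.
\]
\end{theorem}

\noindent\textbf{Symmetric forests.} Suppose $\Omega=-\Omega$. If $s\pm x\in\Omega$, then $x$ is the midpoint of $s+x$ and $-s+x$, so $x\in\Omega$. Hence a path with origin-symmetric image that escapes from $0$ escapes from every starting point. The curves $\Gamma_\sigma$ are origin-symmetric, as are the stars of Section \ref{secpoly}. Consequently, the bounds for $R=\{0\}$ hold unchanged for every $R\ni0$, including $R=\Omega$.

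Table \ref{tab} lists the guarantees obtained from Theorem \ref{main} and Lemma \ref{kappa}. A convex set is \emph{unconditional} if it is invariant under all coordinate sign changes in some basis, which need not be orthogonal.

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|}
\hline
Forest & Starting set & Ratio to the optimum\\\hline
Polyhedron with $m$ facets & any & $C\sqrt{\log 2m}$\\\hline
Unit ball of a subspace of $L_p$, $1\le p<\infty$ & $R\ni0$ & $C\sqrt p$\\\hline
Unconditional convex set & $R\ni0$ & $C\sqrt{\log 2n}$\\\hline
Arbitrary convex set & any & $C\kappa(\Omega,R)\le C\sqrt n$\\\hline
\end{tabular}
\caption{Guarantees for the curves $\Gamma_\sigma$.}\label{tab}
\end{table}

\section{Proof of the general bounds}

The proof has six steps: (1) a short path lies in a box whose sides decrease quickly; (2) a seminorm is controlled by a sequence of linear constraints; (3) these constraints can be satisfied at the finest scale of the path; (4) they can be satisfied at all scales together; (5) the curves $\Gamma_\sigma$ give the converse inequality; (6) $\kappa$ is small for the stated classes.

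We use Gaussian concentration and two elementary facts. Increasing the covariance of a centered Gaussian vector does not decrease its expected seminorm. Also, $m$ centered Gaussian variables of variance at most $1$ have expected maximum modulus at most $\sqrt{2\log 2m}$.

\medskip
\noindent(1). We first put a path in a box. Let $w(u)=\max\ip u\gamma-\min\ip u\gamma$ be its width in the unit direction $u$.

\begin{lemma}[Successive widths]\label{box}
For every path $\gamma$ there is an orthonormal basis $v_1,\dots,v_n$ with the following property. If $w_k=w(v_k)$ and $\gamma^{(r)}$ is the projection of $\gamma$ on $\Span(v_1,\dots,v_r)$, then
\[
\Len(\gamma^{(r)})^2+\sum_{k>r}k^2w_k^2\le\Len(\gamma)^2\qquad(0\le r\le n).
\]
\end{lemma}

\begin{proof}
The zigzag theorem \cite{CFPTT} says that every $q$-dimensional subspace of $\R^N$ contains a vector of sup norm $1$ with a subsequence of $q$ entries alternating between $-1$ and $1$.

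Consider a path in $\R^k$ and $N$ equally spaced times $t_i$. If the linear map $(u,b)\mapsto(\ip u{\gamma(t_i)}+b)_i$ on $\R^{k+1}$ is injective, apply the theorem to its image. The resulting $u$ is nonzero, and the variation of $\ip u\gamma$ is at least $k$ times its sampled oscillation. If the map is not injective, some $u\ne0$ has sampled oscillation zero, and the same inequality holds. Normalize $u$ and let $N\to\infty$ along a subsequence. We obtain a unit vector $v_k$ with $\Len(\ip{v_k}\gamma)\ge k\,w(v_k)$.

Let $P$ be the projection on $v_k^\perp$. Minkowski's integral inequality gives
\begin{equation}\label{pyth}
\Len(P\gamma)^2+\Len(\ip{v_k}\gamma)^2\le\Len(\gamma)^2 .
\end{equation}
Apply this step for $k=n,n-1,\dots,1$, each time to the projected path.
\end{proof}

\noindent(2). Next we reduce a seminorm to linear constraints. Put
\[
a_\nu=(\log(\nu+1))^{-1/2}<2,\qquad \nu=1,2,\dots
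\]
We use the convex hull form of Talagrand's majorizing measure theorem \cite{Tal87}, \cite[Chapter 2]{Talbook}, applied to a dual unit ball. It states that for every seminorm $N$ on $\R^n$ there are vectors $z_\nu$ such that
\begin{equation}\label{tal}
|z_\nu|\le a_\nu,\qquad N(x)\le C\,\E N(g)\,\sup_\nu|\ip{z_\nu}x|\quad\text{for all }x.
\end{equation}

Call $X$ \emph{$b$-subgaussian} if $\E e^{\lambda X}\le e^{\lambda^2b^2/2}$ for all real $\lambda$. The squares of these parameters add under independent sums. If $U$ is a Haar-distributed linear isometry between $d$-dimensional Euclidean spaces, then $\ip{Ux}y$ is $(|x||y|/\sqrt d)$-subgaussian.

\begin{lemma}[Union bound]\label{union}
Let $X_\nu$, $\nu\ge1$, be random functions on $[0,1]$. Suppose that $X_\nu$ is $A\nu^3a_\nu$-Lipschitz and each $X_\nu(t)$ is $Aa_\nu$-subgaussian. With positive probability, $|X_\nu(t)|\le6A$ for all $\nu,t$.
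\end{lemma}

\begin{proof}
We have $\mathbb P(|X_\nu(t)|>4A)\le2(\nu+1)^{-8}$. The sum over $\nu$ and the points $t=i/\nu^3$, $1\le i\le\nu^3$, is at most $2\sum_\nu(\nu+1)^{-5}<1$. Passing to other values of $t$ costs at most $Aa_\nu<2A$.
\end{proof}

\noindent(3). We now treat the finest scale, where a plain union bound would lose a logarithm of the dimension.

\begin{lemma}[Rotation at one scale]\label{onescale}
Let $\eta:[0,1]\to\R^d$ be $1$-Lipschitz with $|\eta(t)|\le4/d$. Let $z_\nu\in\R^d$ satisfy $|z_\nu|\le d^{3/2}a_\nu$. There is an orthogonal map $O$ such that $|\ip{Oz_\nu}{\eta(t)}|\le C$ for all $\nu,t$.
\end{lemma}

\begin{proof}
Every orthogonal map gives the bound $8\sqrt d$, so we may assume that $d$ exceeds a large absolute constant. Put $h=\lfloor\sqrt d\rfloor$. Let $H$ be an $h$-dimensional subspace containing $z_1,\dots,z_h$, and let $P$ be the projection on $H$.

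\emph{An approximate isometry on $H$.} Let $Z\subseteq\R^d$ be a subspace of dimension $q\ge d/2$, and let $x_\nu\in H$ satisfy $|x_\nu|\le d^{3/2}a_\nu$. We claim that some linear map $T:H\to Z$ satisfies
\begin{equation}\label{approx}
\tfrac12|x|\le|Tx|\le|x|\quad(x\in H),\qquad \sup_{\nu,t}|\ip{Tx_\nu}{\eta(t)}|\le C_1,
\end{equation}
with $C_1$ absolute.

Take $T=3G/(4\sqrt q)$, where $G:H\to Z$ is a standard Gaussian matrix. The singular values of $G$ lie within $\sqrt h+u$ of $\sqrt q$, except with probability $2e^{-u^2/2}$ \cite[Theorem II.13]{DS}. Take $u=\sqrt q/4$ and note that $\sqrt h\le\sqrt q/12$. The first part of \eqref{approx} therefore fails with probability at most $2e^{-d/64}$.

For $l\ge0$, put $t_l=\lfloor2^ldt\rfloor/(2^ld)$ and write
\[
\eta(t)=\eta(t_0)+\sum_{l\ge1}\big(\eta(t_l)-\eta(t_{l-1})\big).
\]
The term of index $l\ge0$ belongs to a set $\mathcal N_l$, independent of $t$, of at most $2^{l+1}d$ vectors of norm at most $4\cdot2^{-l}/d$. For $\xi\in\mathcal N_l$, the Gaussian variable $\ip{Tx_\nu}\xi$ has standard deviation at most $5\cdot2^{-l}a_\nu$. Hence, for $A\ge2$, the event
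\[
|\ip{Tx_\nu}\xi|\le5A\,2^{-l/2}
\]
fails with probability at most $\delta_{\nu l}=(\nu+1)^{-A^22^{l-1}}\le1/4$.

\v Sid\'ak's inequality \cite{Sidak} says that the Gaussian measure of an intersection of origin-symmetric slabs is at least the product of their measures. Thus all these events hold with probability at least
\[
\prod_{\nu,l}(1-\delta_{\nu l})^{2^{l+1}d}\ge\exp\Big(-4d\sum_{\nu,l}2^l\delta_{\nu l}\Big)\ge e^{-d/128},
\]
if $A$ is a large absolute constant. This exceeds $2e^{-d/64}$. Summing over $l$ proves \eqref{approx}.

\emph{An exact isometry on $H$.} Let $\theta=\sqrt3/2$, and let $M$ be the least integer with $\theta^M\le d^{-1/2}$. Since $M=O(\log d)$, we have $(M+1)h\le d/2$. We construct positive semidefinite operators $S_r$ on $H$, of norm at most $\theta^r$, starting with $S_0=I$.

For $r<M$, apply the claim to $x_\nu=\theta^{-r}S_rPz_\nu$, with $Z$ the orthogonal complement of the ranges of $T_0,\dots,T_{r-1}$. Call the resulting map $T_r$, and set
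\[
S_{r+1}=\big(S_r(I-T_r^*T_r)S_r\big)^{1/2}.
\]
Since $0\preceq I-T_r^*T_r\preceq\frac34I$, this operator has norm at most $\theta^{r+1}$. Finally let $T_M$ be any isometry from $H$ into the orthogonal complement of the previous ranges. Put $O_0=\sum_{r=0}^MT_rS_r$. The ranges are mutually orthogonal, so
\[
O_0^*O_0=\sum_{r<M}(S_r^2-S_{r+1}^2)+S_M^2=I .
\]
Moreover,
\[
|\ip{O_0Pz_\nu}{\eta(t)}|\le C_1\sum_{r<M}\theta^r+\theta^Md^{3/2}a_\nu\frac4d\le C .
\]

\emph{Extension to $\R^d$.} Let $O_1:H^\perp\to(O_0H)^\perp$ be a Haar isometry, and set
\[
X_\nu(t)=\ip{O_1(I-P)z_\nu}{\eta(t)}.
\]
This vanishes for $\nu\le h$. For $\nu>h$ we have $d^{3/2}\le\nu^3$, so $X_\nu$ is $\nu^3a_\nu$-Lipschitz. Its values are $6a_\nu$-subgaussian, since $d-h\ge d/2$. Choose $O_1$ by Lemma \ref{union} and take $O=O_0\oplus O_1$.
\end{proof}

\noindent(4). We now combine the scales. In the next theorem, the weights depend only on the path.

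\begin{theorem}[Rotation theorem]\label{rotation}
For every path $\gamma$ in $\R^n$ there is $\sigma\in\mathcal S$ such that every seminorm $\|\cdot\|$ satisfies
\[
\min_{U\in SO(n)}\max_t\|U\gamma(t)\|\le C\,\Len(\gamma)\,\E\|D_\sigma g\| .
\]
\end{theorem}

\begin{proof}
It suffices to find $U\in O(n)$. Indeed, we can apply that statement to the path that traverses $\gamma$, returns along it, and traverses a mirror image of $\gamma$. This triples the length and allows either sign of the determinant. We may also assume that $\Len(\gamma)=1$ and that $\gamma$ has unit speed.

\emph{Choice of weights.} Use the basis of Lemma \ref{box}, and define $J\ge0$ by $2^{J+1}\le n<2^{J+2}$. Put
\[
E_j=\Span\{v_k:2^j\le k<2^{j+1}\}\quad(0\le j<J),\qquad E_J=\Span\{v_k:k\ge2^J\}.
\]
Let $\gamma_j$ be the projection of $\gamma$ on $E_j$. The dimension $d$ of $E_J$ lies in $(n/2,n]$. For $j<J$, define $\varepsilon_j>0$ by
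\[
\varepsilon_j^2=4^{-j}+4^j\sum_{2^j\le k<2^{j+1}}w_k^2 .
\]
Since $\gamma(0)=0$, we have $|\ip{v_k}{\gamma(t)}|\le w_k$. Lemma \ref{box} gives
\begin{equation}\label{blocks}
\sum_{j<J}\varepsilon_j^2\le3,\qquad|\gamma_j(t)|\le2^{-j}\varepsilon_j\quad(j<J),\qquad|\gamma_J(t)|\le2^{-J}\le4/d .
\end{equation}
Define the positive nonincreasing sequence
\[
\sigma_k^2=n^{-3}+\sum_{j<J:\ 2^{j+2}\ge k}8^{-j}\varepsilon_j^2 .
\]
Then $\sum k^2\sigma_k^2\le1+64\cdot3<14^2$. Thus $\sigma/14\in\mathcal S$, and it is enough to prove the inequality for $\sigma$.

\emph{Choice of target subspaces.} Given a seminorm, apply \eqref{tal} to $N(x)=\|D_\sigma x\|$ and put $y_\nu=D_\sigma^{-1}z_\nu$. Then
\begin{equation}\label{constraints}
|D_\sigma y_\nu|\le a_\nu,\qquad\|x\|\le C\,\E\|D_\sigma g\|\,\sup_\nu|\ip{y_\nu}x| .
\end{equation}
For $j=0,\dots,J-1$, choose a $2^j$-dimensional subspace $F_j\subset\Span(e_1,\dots,e_{2^{j+2}})$ orthogonal to $F_0,\dots,F_{j-1}$ and to $y_1,\dots,y_{2^j}$. This is possible because there are fewer than $2^{j+1}$ linear conditions. Let $F_J$ be the orthogonal complement of their sum, and let $\Pi_j$ project on $F_j$.

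For $j<J$, the number $|\Pi_jy|^2$ is at most the sum of the squares of the first $2^{j+2}$ coordinates of $y$. Consequently,
\begin{equation}\label{budget}
n^{-3}|y_\nu|^2+\sum_{j<J}8^{-j}\varepsilon_j^2|\Pi_jy_\nu|^2\le|D_\sigma y_\nu|^2\le a_\nu^2 .
\end{equation}

\emph{The blocks $j<J$.} Take independent Haar isometries $U_j:E_j\to F_j$, and put
\[
X_\nu(t)=\sum_{j<J}\ip{\Pi_jy_\nu}{U_j\gamma_j(t)} .
\]
By \eqref{blocks}, the squared subgaussian parameter of the $j$th term is at most $8^{-j}\varepsilon_j^2|\Pi_jy_\nu|^2$. By \eqref{budget}, $X_\nu(t)$ is $a_\nu$-subgaussian.

By the choice of $F_j$, only indices with $2^j<\nu$ contribute to $X_\nu$. For these, $8^{-j}\varepsilon_j^2\ge32^{-j}\ge\nu^{-5}$. Hence $\sum_{j<J}|\Pi_jy_\nu|^2\le\nu^5a_\nu^2$, and $X_\nu$ is $\nu^3a_\nu$-Lipschitz. Lemma \ref{union} gives a choice of the $U_j$ with $|X_\nu(t)|\le6$ for all $\nu,t$.

\emph{The last block.} By \eqref{budget}, $|\Pi_Jy_\nu|\le n^{3/2}a_\nu\le3d^{3/2}a_\nu$. Identify $E_J$ and $F_J$ with $\R^d$, and apply Lemma \ref{onescale} to $\gamma_J$ and the vectors $\Pi_Jy_\nu/3$. The inverse of the resulting map is an isometry $U_J:E_J\to F_J$ with $|\ip{y_\nu}{U_J\gamma_J(t)}|\le C$.

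The orthogonal map $U=U_0\oplus\dots\oplus U_J$ now satisfies $\sup_{\nu,t}|\ip{y_\nu}{U\gamma(t)}|\le C$. Inequality \eqref{constraints} completes the proof.
\end{proof}

\noindent(5). We next construct the escape paths. Function norms refer to normalized measure on $[0,2\pi]$.

\begin{lemma}[The coordinate functions]\label{functions}
There are orthonormal sine polynomials $\varphi_k$, with $\deg\varphi_k<4k$, and an absolute $c_0>0$, such that $\|\sum_ky_k\varphi_k\|_{L_1}\ge c_0|y|$ for every finite sequence $y$.
\end{lemma}

\begin{proof}
For $j\ge0$, let $\mathcal T_j=\Span\{\sin lt:2^{j+1}\le l<2^{j+2}\}$, $N=2^{j+3}$ and $t_i=2\pi i/N$. Exact quadrature and Bernstein's inequality give, for $f\in\mathcal T_j$,
\[
\frac1N\sum_{i=1}^Nf(t_i)^2=\|f\|_{L_2}^2,\qquad
\frac1N\sum_{i=1}^N|f(t_i)|\le\|f\|_{L_1}+\frac{2\pi}N\|f'\|_{L_1}\le(1+\pi)\|f\|_{L_1}.
\]
By Kashin's theorem \cite{Kashin}, $\R^N$ has a subspace of codimension $N/8$ on which $\sum|x_i|\ge c\sqrt N|x|$. Its preimage in $\mathcal T_j$ has dimension at least $2^j$, and there $\|f\|_{L_1}\ge c\|f\|_{L_2}$. Choose orthonormal functions $\varphi_k$, $2^j\le k<2^{j+1}$, in this preimage.

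Write $f=\sum y_k\varphi_k=\sum f_j$ with $f_j\in\mathcal T_j$. The $f_j$ are the dyadic Fourier blocks of $f$. The inequalities of H\"older, Littlewood--Paley \cite[Chapter XV]{Zygmund} and Minkowski give, in that order,
\[
\|f\|_{L_1}^{1/2}\|f\|_{L_2}^{1/2}\ge\|f\|_{L_{4/3}}\ge c\Big\|\Big(\sum f_j^2\Big)^{1/2}\Big\|_{L_{4/3}}\ge c\Big(\sum\|f_j\|_{L_1}^2\Big)^{1/2}.
\]
The last expression is at least $c\|f\|_{L_2}$, and $\|f\|_{L_2}=|y|$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Write $W=W(\Omega,R)$ and $\kappa=\kappa(\Omega,R)$. Let $\gamma$ escape, and take $\sigma$ from Theorem \ref{rotation}. For $s\in R$ and $U,V\in SO(n)$ we have $\max_t\|VU\gamma(t)\|_s\ge1$. Applying Theorem \ref{rotation} to $x\mapsto\|Vx\|_s$ gives
\[
1\le C\Len(\gamma)\,\E\|VD_\sigma g\|_s .
\]
The same $\sigma$ works for all $s$ and $V$. Hence $1\le C\Len(\gamma)W$, which is the lower bound.

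Now let $W>0$. Choose $\sigma\in\mathcal S$ with $\E\|VD_\sigma g\|_s\ge W/2$ for all $s\in R$ and $V\in SO(n)$. By Lemma \ref{functions}, \eqref{dom} holds for $G=c_0VD_\sigma g$ and $X=V\Gamma_\sigma(t)$, with $t$ uniform. Thus
\[
\max_t\|V\Gamma_\sigma(t)\|_s\ge\frac{c_0W}{2\kappa}.
\]
Put $\lambda=2\kappa/(c_0W)$. For some $t$, one of the points $s\pm\lambda V\Gamma_\sigma(t)$ is outside $\Omega$. Both lie on $s+\lambda V\Gamma_\sigma$, because $\Gamma_\sigma$ is odd. So $\lambda\Gamma_\sigma$ escapes. Finally,
\[
\Len(\Gamma_\sigma)\le2\pi\Big(\sum_k\sigma_k^2\|\varphi_k'\|_{L_2}^2\Big)^{1/2}\le8\pi .\qedhere
\]
\end{proof}

\noindent(6). It remains to estimate $\kappa$. These estimates are standard in Banach space theory (compare \cite{CN}); we include the short proofs. The \emph{type 2 constant} of a seminorm is the least $\tau$ such that $\E\|\sum g_ix_i\|\le\tau(\sum\|x_i\|^2)^{1/2}$ for all finite families $(x_i)$. John's theorem gives $\tau\le\sqrt n$.

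\begin{lemma}[Bounds for the Gaussian average constant]\label{kappa}
\leavevmode
\begin{enumerate}
\item[(a)] Always $\kappa\le\tau$. If $\|x\|=\max_{i\le m}|\ip{u_i}x|$, then $\tau\le\sqrt{2\log2m}$.
\item[(b)] If $\|x\|^p=\int|\ip yx|^p\,d\mu(y)$, where $1\le p<\infty$, then $\kappa\le\sqrt p$.
\item[(c)] If the seminorm is unconditional, then $\kappa\le\sqrt{2\log2n}$.
\item[(d)] A maximum of $m$ seminorms with constants at most $\kappa_0$ has $\kappa\le C\kappa_0\sqrt{\log2m}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $G,X$ satisfy \eqref{dom}.

(a) The covariance of $G$ is at most $\E XX^T$. By Carath\'eodory's theorem, the latter is a finite convex combination $\sum\pi_ix_ix_i^T$, with $x_i$ in the support of $X$. Therefore $\E\|G\|\le\E\|\sum g_i\sqrt{\pi_i}x_i\|\le\tau\sup\|X\|$. The second assertion follows from the bound for a maximum of $m$ Gaussian variables.

(b) We have $\E|\ip yG|^p\le p^{p/2}\E|\ip yX|^p$. Integrate over $y$.

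(c) Work in the unconditional basis. Let $d_i\le\E|X_i|$ be the standard deviation of $G_i$. The seminorm is monotone in the moduli of the coordinates, so
\[
\E\|G\|\le\|(d_i)_i\|\ \E\max_{d_i>0}\frac{|G_i|}{d_i}\le\sqrt{2\log2n}\ \E\|X\| .
\]

(d) Write $G=Ag$. The function $x\mapsto\|Ax\|_i$ has Lipschitz constant at most $\sqrt{\pi/2}\,\E\|G\|_i$. Gaussian concentration gives $\E\max_i\|G\|_i\le C\sqrt{\log2m}\max_i\E\|G\|_i$.
\end{proof}

This proves Table \ref{tab}, and part (d) extends it to intersections. The proof of (a) uses only second moments. Hence, with $\kappa$ replaced by the largest type 2 constant, Theorem \ref{main} holds for the ordinary Lissajous curves
\[
(\sigma_1\sin t,\ \sigma_2\sin2t,\ \dots,\ \sigma_n\sin nt).
\]
In particular, these are optimal within $C\sqrt{\log2m}$ for every polyhedron and starting set that admit an escape path.

\section{Results for polyhedral forests}\label{secpoly}

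In this section the starting point is known, and we place it at the origin. Write
\[
\Omega=\{x:\ip{u_i}x<1,\ 1\le i\le m\},\qquad\|x\|_0=\max_i|\ip{u_i}x| .
\]
Let $\lambda_1\le\dots\le\lambda_n$ denote eigenvalues, and let $\pi$ range over probability vectors. Define
\[
\mu_k=\max_\pi\sum_{l=1}^k\lambda_l\Big(\sum_i\pi_iu_iu_i^T\Big),\qquad
\Lambda=\min_{1\le k\le n}\frac{k^{3/2}}{\sqrt{\mu_k}} .
\]
The \emph{$k$-star of radius $\rho$} is the closed path that visits each of $\pm\rho e_1,\dots,\pm\rho e_k$, returning straight to $0$ after each visit. Its length is $4k\rho$.

\begin{theorem}[Semidefinite formula]\label{poly}
For every such polyhedron,
\[
\frac{c\Lambda}{\sqrt{\log2m}}\le L^\star(\Omega,\{0\})\le4\Lambda .
\]
A star of length $4\Lambda$ escapes. For rational data, an escaping star of length at most $C\Lambda$ can be found in polynomial time, with the dimension part of the input. If $\Omega=-\Omega$, the same statements hold for $R=\Omega$.
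\end{theorem}

We need an elementary bound for $\sigma\in\mathcal S$. Suppose that any two of the positive integers $k_j$ differ by a factor of at least $2$, and that $k_j/2\le l_j\le n$. Then
\begin{equation}\label{dyadic}
\sum_jk_j^3\sigma_{l_j}^2\le28 .
\end{equation}
Indeed, write $\sigma_k^2=\sum_{l\ge k}\delta_l$ with $\delta_l\ge0$. Then $\sum l^3\delta_l\le3$, while $\sum_{j:l_j\le l}k_j^3\le\frac87(2l)^3$.

\begin{proof}
\emph{Upper bound.} Choose $k$ attaining $\Lambda$, choose $\pi$ attaining $\mu_k$, and put $\rho=\sqrt{k/\mu_k}$. If a rotated star stays in $\Omega$, then $\rho^2\ip{u_i}{Ue_l}^2<1$ for all $i$ and $l\le k$. Average with weights $\pi_i$ and sum over $l$. Ky Fan's minimum principle gives $\rho^2\mu_k<k$, a contradiction. The star has length $4\Lambda$.

\emph{Lower bound.} By Ky Fan's principle and the minimax theorem, there are matrices $P_k$ with
\begin{equation}\label{Pk}
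0\preceq P_k\preceq I,\qquad\tr P_k=k,\qquad u_i^TP_ku_i\le\mu_k\le k^3/\Lambda^2\quad\text{for all }i.
\end{equation}
This relaxation of projections is the one used for outer radii in \cite{VVYZ}. We must round it at all scales together.

Fix $\sigma\in\mathcal S$. For $j\ge0$ with $2^j\le n$, let $q_j=\min(2^{j+7},n)$. If $2^{j+7}>n$, set $A_j=I=P_n$. Otherwise set
\[
A_j=q_j^{-1/2}P_{q_j}^{1/2}G_j,
\]
where the $G_j$ are independent standard Gaussian $n\times q_j$ matrices.

Consider a random $A_j$ and write $q=q_j$. The Chevet--Gordon bound \cite[Proposition 10.1]{HMT} gives $\E\|P_q^{1/2}G_j\|_{\rm op}\le\sqrt{\tr P_q}+\sqrt q$. By concentration, $\|A_j\|_{\rm op}\le3$ except with probability $e^{-q/2}$. The variable $\tr A_jA_j^T$ has mean $q$ and variance at most $2$, so it is at least $q/2$ except with probability $8/q^2$. With probability at least $1/2$, both bounds hold for every random $A_j$.

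On this event, let $r$ be the number of eigenvalues of $A_jA_j^T$ that are at least $1/4$. The rank is at most $q$, so $q/2\le9r+q/4$. Hence $r\ge q/36\ge2^{j+1}$. We can therefore choose an orthonormal basis $f_1,\dots,f_n$ successively, with $f_k$ in the span of these eigenvectors whenever $2^j\le k<2^{j+1}$. For $A_j=I$ this is no restriction. Changing a sign if necessary, the matrix $V$ with columns $f_k$ lies in $SO(n)$, and
\begin{equation}\label{cov}
VD_\sigma^2V^T\preceq4\sum_j\sigma_{2^j}^2A_jA_j^T .
\end{equation}

Put $Z=\sum_j\sigma_{2^j}A_jg^{(j)}$, with new independent standard Gaussian vectors $g^{(j)}$. Condition on those $g^{(j)}$ that multiply random matrices. Then $Z$ is centered Gaussian with covariance $\sum_j\sigma_{2^j}^2\chi_jP_{q_j}$. Here $\chi_j=|g^{(j)}|^2/q_j$ for a random $A_j$, and $\chi_j=1$ otherwise. Since $\E\chi_j=1$, \eqref{Pk} and \eqref{dyadic} give
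\[
\E\|Z\|_0\le\frac{\sqrt{2\log2m}}\Lambda\Big(\sum_j\sigma_{2^j}^2q_j^3\Big)^{1/2}\le\frac{C\sqrt{\log2m}}\Lambda .
\]
Fix matrices $A_j$ in the good event for which the conditional expectation of $\|Z\|_0$ is at most twice this bound. By \eqref{cov}, $\E\|VD_\sigma g\|_0\le C\sqrt{\log2m}/\Lambda$. Since $\sigma$ was arbitrary, this bounds $W(\Omega,\{0\})$, and Theorem \ref{main} applies.

\emph{Computation.} The number $\mu_k$ is the value of the semidefinite program
\[
\text{maximize }kt-\tr Y\quad\text{subject to}\quad Y\succeq0,\quad Y+\sum_i\pi_iu_iu_i^T\succeq tI,\quad\pi\ge0,\quad\sum_i\pi_i=1 .
\]
We have $\mu_n=\max_i|u_i|^2$, and may restrict to $0\le t\le\mu_n$ and $Y\preceq\mu_nI$. A minimizing $k$ satisfies $\mu_k\ge\mu_n/n^3$. It is therefore enough to solve these $n$ bounded programs to additive error $\mu_n/(2n^3)$, which takes polynomial time. Any feasible solution of positive value certifies an escaping star by the first paragraph. The last assertion follows from the observation on symmetric forests in Section 2.
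\end{proof}

For a half-space at distance $1$, we have $\mu_k=0$ for $k<n$ and $\mu_n=1$. Thus $\Lambda=n^{3/2}$, and the case $m=1$ is Nazarov's theorem.

\section{Results for weighted \texorpdfstring{$\ell_p$}{lp} forests}

For the next family, which includes all cross-polytopes with perpendicular axes, the Gaussian value can be evaluated explicitly.

\begin{theorem}[Explicit escape length]\label{lp}
Let $1\le p<2$, $0<b_1\le\dots\le b_n$, and $\Omega=\{x:\sum_k|b_kx_k|^p<1\}$. Put $r=2p/(2-p)$ and $k_j=\lfloor n/2^j\rfloor$. Then, with absolute constants,
\[
L^\star(\Omega,\Omega)\asymp\Bigg(\sum_{0\le j\le\log_2n}\bigg(\frac{(b_1^p+\dots+b_{k_j}^p)^{1/p}}{k_j^{3/2}}\bigg)^r\Bigg)^{-1/r}.
\]
\end{theorem}

\begin{proof}
By Theorem \ref{main} and Lemma \ref{kappa}(b), $L^\star\asymp1/W$, where $W=W(\Omega,\{0\})$. If a centered Gaussian vector has coordinate standard deviations $d_i$, then Jensen's inequality, used in both directions, gives
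\[
\sqrt{2/\pi}\,\Big(\sum b_i^pd_i^p\Big)^{1/p}\le\E\|G\|_0\le\Big(\sum b_i^pd_i^p\Big)^{1/p}.
\]
For $G=VD_\sigma g$ we have $d_i^2=\sum_kV_{ik}^2\sigma_k^2$. The matrix $(V_{ik}^2)$ is doubly stochastic. Concavity and the rearrangement inequality give
\[
\sum_ib_i^pd_i^p\ge\sum_{i,k}V_{ik}^2b_i^p\sigma_k^p\ge\sum_kb_k^p\sigma_k^p,
\]
with equality at $V=I$. Hence $W\asymp\sup_{\sigma\in\mathcal S}(\sum b_k^p\sigma_k^p)^{1/p}$.

Put $B_j=\sum_{k\le k_j}b_k^p$. Given $\sigma\in\mathcal S$, set $t_j=\sigma_{k_{j+1}+1}$. Then $\sum b_k^p\sigma_k^p\le\sum B_jt_j^p$, and $\sum k_j^3t_j^2\le28$ by \eqref{dyadic}.

Conversely, let $t_j>0$ satisfy $\sum k_j^3t_j^2\le1$. The formula $\sigma_k^2=\sum_{j:k_j\ge k}t_j^2$ defines an element of $\mathcal S$. The indices $k_{j+1}<k\le k_j$ carry at least half of $B_j$, so $\sum b_k^p\sigma_k^p\ge\frac12\sum B_jt_j^p$. Therefore
\[
W\asymp\sup\Big\{\Big(\sum_jB_jt_j^p\Big)^{1/p}:\ t_j>0,\ \sum_jk_j^3t_j^2\le1\Big\}.
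\]
H\"older's inequality with $1/p=1/2+1/r$, and its equality case, evaluate this supremum.
\end{proof}

For $\sum\sqrt k\,|x_k|<1$, all dyadic scales contribute comparably, and $L^\star\asymp(\log n)^{-1/2}$.

For $\sum k|x_k|<1$, we get $L^\star\asymp n^{-1/2}$. This polytope has $m=2^n$ facets and contains every star of length less than $4$, so $\Lambda\ge1$. Thus the factor $\sqrt{\log2m}$ in Theorem \ref{poly} is sharp, both for the formula and for stars.

\section{Connection to the width of a point set}

Varadarajan, Venkatesh, Ye and Zhang \cite{VVYZ} proved the following. For some $\delta_0>0$, no polynomial-time algorithm approximates the width of $M$ points, in variable dimension, within $(\log M)^{\delta_0}$, unless NP has quasi-polynomial-time algorithms. We transfer this result to escape lengths.

\begin{theorem}[Hardness of approximation]\label{hard}
There is $\delta>0$ such that, unless NP has quasi-polynomial-time algorithms, no polynomial-time algorithm approximates $L^\star(\Omega,\Omega)$ within $(\log m)^\delta$ for origin-symmetric polytopes given by $m$ rational inequalities in variable dimension.
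\end{theorem}

\begin{proof}
Take $M$ points that affinely span $\R^d$, and let $c_1,\dots,c_q$, with $q\le M^2$, be their differences. The body $K=\{x:|\ip{c_i}x|<1\text{ for all }i\}$ has circumradius $\rho$ equal to the reciprocal of their width.

We first control the inradius. Let $Q=\sum c_ic_i^T$ have least eigenvalue $\lambda$, so that $\lambda^{-1/2}\le\rho\le(q/\lambda)^{1/2}$. Compute a rational $r$ and a rational square matrix $T$ with
\[
\tfrac12(q\lambda)^{-1/2}\le r\le(q\lambda)^{-1/2},\qquad I+r^2Q\preceq T^TT\preceq4(I+r^2Q).
\]
For $T$, round up the square roots of the pivots in a rational $LDL^T$ factorization. The body $K'=TK$ contains the open ball of radius $r$. Its circumradius satisfies $\rho\le\rho'\le3\rho\le6qr$.

Let $N$ be a power of two in $[36q^2,72q^2]$, and put $\Omega=(K')^N$. This polytope is given by $2qN$ inequalities. A segment gives $L^\star(\Omega,\Omega)\le2\rho'\sqrt N$.

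For the converse, take a path of length $L$ and the basis of Lemma \ref{box}. Let $e$ be a unit vector with $K'$-gauge $1/\rho'$, and let $(h_{kl})$ be a Hadamard matrix of order $N$. Rotate $v_k$ to $\pm N^{-1/2}(h_{k1}e,\dots,h_{kN}e)$ for $k\le N$. We have $\sum w_k\le\pi L/\sqrt6\le2L$, and the component of the path orthogonal to $v_1,\dots,v_N$ has norm at most $L/N$. In each factor, the rotated path therefore has gauge at most
\[
\frac{2L}{\rho'\sqrt N}+\frac L{Nr}\le\frac{3L}{\rho'\sqrt N}.
\]
Hence $L^\star(\Omega,\Omega)\asymp\rho\sqrt N$. Since $\log m=O(\log M)$, any $\delta<\delta_0$ works.
\end{proof}

\section{Extension to exact solutions for circular cylinders}

Lemma \ref{box} also gives exact answers. Let $\zeta_n$ be the infimum of the lengths of paths in $\R^n$ whose width is at least $1$ in every direction. Zalgaller's planar curve attains $\zeta_2=2.2782\ldots$ \cite{Zalgaller,AP}. Wienholtz proved that a closed curve of length $L$ lies in an infinite cylinder of diameter $L/\pi$ \cite[Theorem 8.3]{Sullivan}. We use his argument for open paths, and add a continuity argument for finite heights.

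\begin{theorem}[Circular cylinders]\label{cyl}
Let $n\ge3$ and $\Omega=\{x\in\R^{n-1}:|x|<D/2\}\times(-h/2,h/2)$, with $0<h\le\infty$. Then
\[
L^\star(\Omega,\Omega)=\min\big\{\sqrt{D^2+h^2},\ \zeta_2D,\ \zeta_nh\big\}.
\]
If $h\ge0.28D$, the last term can be omitted. In that range a segment or Zalgaller's planar curve is a shortest escape path.
\end{theorem}

\begin{proof}
A segment of length $\sqrt{D^2+h^2}$ escapes, as does a path of minimum width $h$. A planar path of planar width $D$ also escapes, because its plane always contains a direction perpendicular to the axis.

Let the length $L$ of a path be smaller than all three terms. Its projection $\gamma^{(2)}$ from Lemma \ref{box} lies in a planar strip of width at most $\Len(\gamma^{(2)})/\zeta_2$. Let $u_0$ be the direction along that strip. The projection of $\gamma$ on $u_0^\perp$ lies in a box whose squared diagonal is at most
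\[
\frac{\Len(\gamma^{(2)})^2}{\zeta_2^2}+\sum_{k\ge3}w_k^2\le\frac{L^2}{\zeta_2^2}<D^2,
\]
because $\zeta_2<3$. If $w(u_0)<h$, the path fits in the cylinder with axis $u_0$.

Otherwise, since $L<\zeta_nh$, some direction has width less than $h$. By continuity there is a direction $u$ with $w(u)<h$ and $L^2-w(u)^2<D^2$. As in \eqref{pyth}, the projection on $u^\perp$ has length less than $D$. It lies in the open ball of radius $D/2$ about its midpoint, so the path again fits.

Finally, Lemma \ref{box} with $r=2$ gives $\zeta_n^2\ge\zeta_2^2+9>14.19$, as in \cite{Ghomi}. Since $13.19\cdot0.28^2>1$, we have $\zeta_nh\ge\sqrt{D^2+h^2}$ whenever $h\ge0.28D$.
\end{proof}

Two questions are not settled here. We have not determined the worst possible loss of the curves $\Gamma_\sigma$ over all convex forests. Also, for a nonsymmetric polytope with an unknown start, Theorem \ref{main} supplies a near-optimal curve, but we have no polynomial-time method for choosing its weights.

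\end{document}
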